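# Linear Pieces versus Relevant Coalitions: A Sharp Trade-off for Axiomatic Alternatives to SHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close to linear an attribution rule can be when it depends on few coalition values. SHAP applies one linear formula to $2^n$ values, whereas its recent alternative ESENSC applies one of $2^n-1$ linear formulas to $2n+2$ values. Consider all rules that satisfy efficiency, the null player property and equal treatment, and that depend on at most $M$ coalitions. For $n^{10}\le M\le 2^{n^{2/3}}$, we prove that the least possible number $K$ of linear formulas satisfies

$$\log K=\Theta\!\left(\frac{n\log\log M}{\sqrt{\log M}}\right).$$

Thus a polynomial information budget requires $2^{\Omega(n\log\log n/\sqrt{\log n})}$ formulas, and this bound is attained. The minimum of $K+M$ is $2^{n^{2/3+o(1)}}$. Under the restricted differential marginality axiom that characterizes ESENSC, in contrast, its number of formulas is asymptotically optimal within a factor of two.

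## 1 Introduction

A linear attribution rule that is efficient, gives nothing to null features and treats interchangeable features equally must be the Shapley value [11], known in explainable AI (XAI) as SHAP [10]. It then depends on all $2^n$ coalition values. Hiraki, Ishihara, Kongo and Shino [6] introduced ESENSC, which keeps these three properties on its domain and depends on only $2n+2$ values. What it gives up is linearity. It first finds the set of boundary-active features and then applies a linear formula specific to that set. The exponential has moved from the number of coalitions to the number of cases.

In this paper, we ask whether it can be removed from both. There are two reasons to ask. First, the axiomatization in [6] starts from Casajus's characterization of the Shapley value [2] and imposes differential marginality only within each of $2^n-1$ classes of games. One would like to know whether so fine a subdivision is necessary. Second, the answer is a quantitative form of Shapley's theorem. If a rule selects among $K$ linear formulas, then $\log K$ measures the bits of information about the game that it uses nonlinearly. Shapley's theorem is the case of zero bits.

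On the constructive side, we give a family of rules, defined on all games, that interpolates between polynomially many coalitions with $2^{o(n)}$ formulas and subexponentially many of both. A game with a small class of interchangeable features can be handled by naming that class. When all classes are large, we construct a formula that works without knowing most of their members.

On the negative side, we prove a matching lower bound. A counting argument shows that a rule with few formulas must apply one of them to a game whose classes it cannot tell apart. The axioms then produce a polynomial identity involving weighted power sums. We show that the degree of this identity is at least quadratic in the number of classes. This is the source of the square root in the trade-off.

The closest earlier result is in [6], where four axioms are shown to require $2n+2$ relevant coalitions. Uribarri and Matakos [13] determine, to leading order, the number of evaluations needed for exact Shapley values at a fixed interaction order. Our lower bound assumes no agreement with SHAP on any class of games. Li, Liu, Yu and Low [9] study nonlinear rules that keep other Shapley axioms, and the nucleolus is a classical piecewise linear solution [8]. We know of no earlier bound relating the number of linear pieces to the number of relevant coalitions beyond the case of one piece.

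In summary, we make three contributions. First, we construct rules with few pieces and few relevant coalitions (Theorem 1). Second, we prove that their trade-off is optimal up to a constant factor in $\log K$ (Theorem 2 and Corollary 1). Third, we show that restricted differential marginality rules out almost all of this saving (Proposition 1).

Section 2 fixes the setting, Section 3 gives the construction, and Section 4 gives the lower bounds. Section 5 concludes. The proofs are in the appendices.

## 2 XAI–TU Games and Two Measures of Complexity

Let $N=\{1,\dots,n\}$ be the set of features, or players. As in [6], a game is any function $v:2^N\to\mathbb R$, and $v(\emptyset)$ need not be zero. We write $i$ for $\{i\}$. Logarithms are to base two. Put

$$b_i(v)=\tfrac12\bigl(v(i)-v(\emptyset)+v(N)-v(N\setminus i)\bigr),\qquad R(v)=v(N)-v(\emptyset)-\sum_{i\in N}b_i(v).$$

Player $i$ is *boundary-active* if $v(i)\ne v(\emptyset)$ or $v(N)\neq v(N\setminus i)$. Let $\mathcal A(v)$ be the set of these players, and let $\mathbb V=\{v:\mathcal A(v)\ne\emptyset\}$. The *boundary coalitions* are those of size $0,1,n-1$ or $n$.

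Player $i$ is *null* if $v(S\cup i)=v(S)$ for all $S$. Players $i,j$ are *symmetric* if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. A rule $\psi$ maps either $\mathbb V$ or the class of all games to $\mathbb R^N$. The following are the *three basic axioms*.

- **Efficiency.** $\sum_i\psi_i(v)=v(N)-v(\emptyset)$.
- **Null player property.** If $i$ is null in $v$, then $\psi_i(v)=0$.
- **Equal treatment.** If $i,j$ are symmetric in $v$, then $\psi_i(v)=\psi_j(v)$.

We also refer to two axioms from [6].

- **Pairwise interaction splitting.** $\psi$ agrees with SHAP on 2-additive games, that is, on games given by a polynomial of degree at most two in the indicator vector of the coalition.
- **Restricted differential marginality.** If $i,j\in\mathcal A(v)=\mathcal A(w)$ and $i,j$ are symmetric in $v-w$, then $\psi_i(v)-\psi_j(v)=\psi_i(w)-\psi_j(w)$.

On a 2-additive game, $R(v)=0$ and SHAP equals $b(v)$ [6, Appendix B].

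**Definition 1** ([6]). A coalition $S$ is *relevant* to $\psi$ if two games in its domain that differ only at $S$ receive different attributions. Let $M(\psi)$ be the number of relevant coalitions.

**Definition 2.** Let $K(\psi)$ be the least size of a set of linear maps $L:\mathbb R^{2^N}\to\mathbb R^N$ such that, for every $v$ in the domain, $\psi(v)=L(v)$ for some $L$ in the set. These maps are the *pieces* of $\psi$. If no finite set exists, $K(\psi)=\infty$.

Nothing is assumed about how a piece is selected. In particular, the rule need not be continuous.

Let $\mathcal F(\psi)$ consist of the relevant coalitions and the boundary coalitions. Setting all other worths to zero, one at a time, neither leaves the domain nor changes $\psi$. By composing each piece with this projection, we may assume that the pieces depend only on the worths in $\mathcal F(\psi)$.

## 3 Solution Concepts with Few Linear Pieces

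### 3.1 SHAP and ESENSC

SHAP has $K=1$ and $M=2^n$. ESENSC, defined on $\mathbb V$, gives $b_i(v)+R(v)/|\mathcal A(v)|$ to each $i\in\mathcal A(v)$ and zero to every other player. It has $K\le 2^n-1$ and $M\le 2n+2$. Both rules satisfy all five axioms above.

### 3.2 Linear maps that serve a coloring

A *coloring* $\chi$ partitions $N$ into classes $N_0,N_1,\dots,N_q$, of which only $N_0$ may be empty. Write $a_c=|N_c|$ and $a=(a_1,\dots,a_q)$. The *type* of a coalition is

$$\tau(S)=(|S\cap N_1|,\dots,|S\cap N_q|).$$

Let $V_\chi$ be the space of games in which worth depends only on type. In these games, the players of $N_0$ are null and players of the same color are symmetric.

A linear map $L$ *serves* $\chi$ if, for every $v\in V_\chi$, the vector $L(v)$ vanishes on $N_0$, is constant on each class, and sums to $v(N)-v(\emptyset)$.

This condition has a polynomial form. If $L_i(v)=\sum_S\theta_{i,S}v(S)$, set $P_i=\sum_S\theta_{i,S}x^S$, where $x^S=\prod_{j\in S}x_j$. Let $P_i^\chi$ result from the substitution $x_j=z_{\chi(j)}$, with $z_0=1$. The coefficient of $z^\sigma$ in $P_i^\chi$ is the value of $L_i$ on the indicator game of type $\sigma$. Hence $L$ serves $\chi$ if and only if there are polynomials $Q_c$ with

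$$P_i^\chi=Q_{\chi(i)}\quad(i\in N),\qquad Q_0=0,\qquad \sum_{c=1}^q a_cQ_c=z^a-1. \tag{1}$$

### 3.3 A rule with subexponentially many pieces

Fix an integer $m$ with $2\le m\le\sqrt n/8$, and let $\ell=m^2$. Given an ordering $\pi$ of $N$, call its last $32\ell$ players the *reserve* $W$. Cut the other players into consecutive *blocks* of length $\ell$, the last possibly shorter. For $r=1,2$, let $\mathcal F_r(\pi)$ be the family of coalitions that agree with an initial segment of $\pi$ outside $W$ and at most $r$ blocks. Every boundary coalition lies in $\mathcal F_1(\pi)$.

The following lemma is the core of the construction. Appendix B proves it.

**Lemma 1.** *There are a list $\Pi$ of $n^2$ orderings and a set $\mathcal L$ of $m^{O(n/m+m^2)}$ linear maps with the following properties. Each map depends only on the worths in $\mathcal F_1(\pi)$ for one $\pi\in\Pi$. Every coloring with $q\ge1$ and $a_0,\dots,a_q\ge n/m$ is served by a map in $\mathcal L$.*

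We next extract a coloring from an arbitrary game $v$. Let $\mathcal F^+$ consist of all coalitions within Hamming distance four of $\bigcup_{\pi\in\Pi}\mathcal F_2(\pi)$.

Join $i$ and $j$ by an edge if $v(S\cup i)=v(S\cup j)$ whenever $i,j\notin S$ and both coalitions lie in $\mathcal F^+$. Call $i$ *apparently null* if $v(S\cup i)=v(S)$ whenever both coalitions lie in $\mathcal F^+$. Let $N_0$ be the union of the components that contain an apparently null player, and let $N_1,\dots,N_q$ be the other components. Denote this coloring by $\chi_v$.

**Lemma 2.** *For each $\pi\in\Pi$, the game $v$ agrees on $\mathcal F_1(\pi)$ with a game in $V_{\chi_v}$.*

The rule $\psi^m$ uses the first applicable step below, with ties broken in a fixed order.

- Step 1: If $R(v)=0$, return $b(v)$.
- Step 2: If a class $N_c$ of $\chi_v$ with $c\ne0$ has fewer than $n/m$ members, divide $v(N)-v(\emptyset)$ equally among them.
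- Step 3: If $|N_0|<n/m$, divide $v(N)-v(\emptyset)$ equally among $N\setminus N_0$.
- Step 4: Otherwise, return $L(v)$ for a map $L\in\mathcal L$ that serves $\chi_v$.

**Theorem 1.** *Let $2\le m\le\sqrt n/8$. The rule $\psi^m$ is defined on all games and satisfies the three basic axioms and pairwise interaction splitting. Moreover,*

$$M(\psi^m)\le (n+1)^9\,2^{34m^2},\qquad K(\psi^m)\le m^{O(n/m+m^2)},$$

*where the implied constant is absolute.*

Lemma 2 and Theorem 1 are proved in Appendix C.

## 4 Axiomatic Lower Bounds

The main result of this section shows that no rule does substantially better.

**Theorem 2.** *Let $k$ be an integer with $20\le k\le\sqrt n/8$, and let $\psi$ satisfy the three basic axioms on $\mathbb V$. If $M(\psi)\le 2^{k^2}$, then*

$$K(\psi)>k^{\,n/(100k)}.$$

The proof is in Appendix E. To describe its algebraic part, take positive weights $a_1,\dots,a_q$ and define $\varepsilon_1,\dots,\varepsilon_q\in\mathbb R[y_1,\dots,y_q]$ by

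$$\sum_{r=1}^q\varepsilon_rt^{r-1}=\sum_{c=1}^q a_cy_c\prod_{d\ne c}(1+ty_d). \tag{2}$$

Thus $\varepsilon_r=\sum_{|T|=r}\bigl(\sum_{c\in T}a_c\bigr)y^T$. Let $I(a)$ be the ideal they generate. Dividing (2) by $\prod_c(1+ty_c)$ and expanding in $t$ shows that $I(a)$ is also generated by the weighted power sums $p_r=\sum_ca_cy_c^r$, $r\ge1$.

Spink and Tseng [12, Section 6] construct identities that place a power of a variable in this ideal. We need a lower bound on that power. With equal weights, $y_c^q\in I(a)$. Slightly unequal weights can make the required exponent quadratic in $q$.

**Lemma 3.** *Let $k,\alpha,\beta,\gamma$ be positive integers. Suppose that a prime $p>2k$ divides $\gamma+k\alpha$, but divides no number $i\alpha+j\beta$ with integers $|i|,|j|\le k$ not both zero. Give $k$ variables weight $\alpha$, another $k$ variables weight $\beta$, and one further variable $y_*$ weight $\gamma$. Then $y_*^{\,k^2+2k}\notin I(a)$.*

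Appendix D proves Lemma 3. A rule that violated Theorem 2 would yield exactly the membership that this lemma excludes.

Let $K^*(n,M)$ be the minimum of $K(\psi)$ over rules on $\mathbb V$ that satisfy the three basic axioms and have $M(\psi)\le M$. The two theorems together determine its order in the exponent.

**Corollary 1.** *For large $n$, uniformly over $n^{10}\le M\le2^{n^{2/3}}$,*

$$\log K^*(n,M)=\Theta\!\left(\frac{n\log\log M}{\sqrt{\log M}}\right).$$

*The same holds if the rule must be defined on all games and satisfy pairwise interaction splitting.*

**Corollary 2.** *For large $n$, every rule satisfying the three basic axioms has $K+M>2^{n^{2/3}}$, and some such rule has $K+M\le 2^{O(n^{2/3}\log n)}$. Every such rule with $K\le2^{\sqrt n}$ has $M\ge2^{(1/64-o(1))n}$.*

Finally, we return to the axioms of [6]. Replacing equal treatment by restricted differential marginality changes the answer from $2^{o(n)}$ to about $2^{n-1}$.

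**Proposition 1.** *If $\psi$ satisfies efficiency, the null player property and restricted differential marginality on $\mathbb V$, and $M(\psi)\le2^{n/7}$, then $K(\psi)\ge(1-o(1))2^{n-1}$. For $n\ge3$, some rule satisfies these axioms and pairwise interaction splitting with $K\le2^{n-1}$ and $M\le3n-1$.*

The proof is in Appendix F.

## 5 Conclusion

ESENSC avoids exponentially many coalitions by distinguishing exponentially many cases. Under its own axioms, the number of cases can essentially only be halved unless exponentially many coalitions are used. Under the three basic axioms, a polynomial budget of at least $n^{10}$ coalitions reduces it to $2^{\Theta(n\log\log n/\sqrt{\log n})}$, and no further.

These results are asymptotic. The rules $\psi^m$ have large constants, and the list $\Pi$ comes from a probabilistic argument, so we do not propose them as practical methods. As in [6], $M$ counts the coalitions that can matter across all games, rather than adaptive queries on a single game. The exact trade-off for $M<n^{10}$ and for $M>2^{n^{2/3}}$ remains open, as does the effect of requiring continuity.

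## Appendix

### A. Algebraic preliminaries

We use the following standard facts about finitely generated positively graded algebras over a field; see [1].

- **(F1)** Polynomial rings are Cohen–Macaulay, as are the rings of normal affine semigroups [7].
- **(F2)** In a Cohen–Macaulay algebra, a homogeneous system of parameters is a regular sequence in any order.
- **(F3)** The syzygies of a regular sequence $g_1,\dots,g_s$ are generated by the trivial ones, $g_r\cdot g_{r'}-g_{r'}\cdot g_r=0$.
- **(F4)** Consider the quotient of a graded polynomial ring by a homogeneous system of parameters. Its socle, the set of elements annihilated by all variables, lies in a single degree. That degree is the sum of the degrees of the parameters minus the sum of the degrees of the variables.

Throughout, $y_c=1-z_c$, so $y_0=0$. Let $\mathcal G$ be the linear span of $\varepsilon_1,\dots,\varepsilon_q$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in each variable. It is the same in the $y$ and the $z$ coordinates. A product of spaces means the span of the products.

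**Lemma 4.** *For positive integer weights $a_1,\dots,a_q$:*

*(a) $\mathcal P_q=\mathcal P_{q-1}+\mathcal G\mathcal P_{q-1}$;*

*(b) $I(a)\cap\mathcal P_q=\mathcal G\mathcal P_{q-1}$;*

*(c) $z^a-1\in I(a)$.*

**Proof.** The graded ring $\bigoplus_{d\ge0}\mathcal P_dh^d$ is the ring of the normal semigroup $\{(\sigma,d)\in\mathbb Z^{q+1}:0\le\sigma_c\le d\}$. It is Cohen–Macaulay of dimension $q+1$, and it is the Segre coordinate ring of $(\mathbb P^1)^q$.

The degree-one elements $h,h\varepsilon_1,\dots,h\varepsilon_q$ have no common zero on $(\mathbb P^1)^q$. Indeed, let $T$ be the set of infinite coordinates of a point. If $T$ is empty, then $h\ne0$ there. Otherwise, exactly one term of $h\varepsilon_{|T|}$ is nonzero there, namely the term indexed by $T$. By (F2), these elements form a regular sequence in any order.

The quotient by them has Hilbert series $(1-t)^{q+1}\sum_d(d+1)^qt^d$. This is the Eulerian polynomial, of degree $q-1$. The quotient therefore vanishes in degree $q$, which is (a).

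If $f\in I(a)\cap\mathcal P_q$, then $h^s\cdot fh^q\in(h\varepsilon_1,\dots,h\varepsilon_q)$ for some $s$. Since $h$ is not a zero divisor modulo this ideal, we can take $s=0$. This gives (b).

For (c), let $\Phi(t)=\prod_c(1+ty_c)^{a_c}$. Its derivative is a polynomial multiple of (2), so every nonconstant coefficient of $\Phi$ lies in $I(a)$. Finally, $z^a-1=\Phi(-1)-\Phi(0)$. ∎

The next lemma is Newton interpolation. Its divisibility conditions are familiar from [5].

**Lemma 5.** *Let $Q_0=0,Q_1,\dots,Q_q$ be polynomials such that $y_c-y_d$ divides $Q_c-Q_d$ for all $0\le c<d\le q$. Then $\sum_{c\ge1}a_cQ_c\in I(a)$.*

**Proof.** Suppose that $Q_0=\dots=Q_{j-1}=0$. The forms $y_j-y_d$ with $d<j$ are pairwise coprime, so $Q_j=H\prod_{d<j}(y_j-y_d)$ for a polynomial $H$. Subtract $H\prod_{d<j}(y_c-y_d)$ from every $Q_c$. This preserves the hypothesis and makes $Q_0,\dots,Q_j$ zero.

The product contains the factor $y_c-y_0=y_c$. Hence $\sum_ca_cQ_c$ changes by a polynomial combination of $p_1,\dots,p_j$. Repeat for $j=1,\dots,q$. ∎

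### B. Proof of Lemma 1

Consider a coloring with $q\ge1$ and all class sizes at least $n/m$. Then $q<m$, and $\mu_c=\ell a_c/n\ge m$ for every $c$.

Given an ordering, call a block *heavy* if it has more than $6\mu_c$ players of some color $c\ge1$, and *light* otherwise. Call the ordering *good* if at most $n/m$ players lie in heavy blocks and $W$ has at least $16\mu_c$ players of every color $c\ge1$.

**Claim 1.** *Some list of $n^2$ orderings contains a good ordering for every such coloring.*

**Proof of Claim 1.** Take a uniformly random ordering. With $t=\lfloor6\mu_c\rfloor+1$, a given block has at least $t$ players of color $c$ with probability at most

$$\binom{\ell}{t}(a_c/n)^t\le(e\mu_c/t)^t\le2^{-6m}.$$

By Markov's inequality, the first requirement fails with probability at most $m^22^{-6m}<1/4$.

The number of players of color $c$ in $W$ is hypergeometric, with mean $32\mu_c$ and variance at most its mean. By Chebyshev's inequality, the second requirement fails with probability at most $\sum_{c\ge1}1/(8\mu_c)\le1/8$.

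Thus $n^2$ independent orderings all fail for a given coloring with probability at most $2^{-n^2}$. There are at most $m^n<2^{n^2}$ colorings. ∎

Let $\Pi$ be this list, and choose a good ordering in it for each coloring. The *record* of a coloring consists of:

- this ordering, the number $q$, and the set of heavy blocks;
- the color of each player in $W$ or in a heavy block;
- the number of players of each color in each light block.

The number of records is at most

$$n^2\cdot m\cdot2^{n/\ell}\cdot m^{32\ell+n/m}\cdot(\ell+1)^{mn/\ell}=m^{O(n/m+m^2)}.$$

It suffices to construct, for each record, one map that serves every coloring with that record.

Fix a record, with ordering $\pi$. It determines $a$. Let $[j]$ be the set of the first $j$ players, and let $n'=n-32\ell$. A *cell* is a light block, or a single player outside the light blocks. We compute types using one fixed coloring with this record. A union of cells has the same type under all colorings with this record.

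Call a polynomial $G(z)$ *distributable* if there are linear combinations $P_i$ of the monomials $x^S$, $S\in\mathcal F_1(\pi)$, and polynomials $Q_0=0,Q_1,\dots,Q_q$, such that

$$P_i^\chi=Q_{\chi(i)}\quad(i\in N),\qquad \sum_ca_cQ_c=G$$

for every $\chi$ with this record. The distributable polynomials form a vector space. By (1), we must show that it contains $z^a-1$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

**Claim 2.** *Let $\sigma$ be an integer vector. Every element of $z^\sigma\mathcal G$ is distributable in each of the following cases:*

*(i) $\tau([j])\le\sigma\le\tau([j])+2m\mathbf1$ for some $0\le j\le n'$;*

*(ii) $\tau([n'])+m\mathbf1\le\sigma\le a-\mathbf1$.*

**Proof of Claim 2.** Since $s+tz_d=(s+t)-ty_d$, the space $\mathcal G$ is spanned by the coefficients of

$$\Gamma(s,t)=\sum_{c=1}^qa_c(1-z_c)\prod_{d\ne0,c}(s+tz_d).$$

Let player $i$ lie in the cell $Y$, which has $\kappa_c$ players of color $c$. Consider the power series in $t$

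$$(1-x_i)\prod_{u\in Y\setminus i}(1+tx_u)\;\prod_{c=1}^q(1+tz_c)\;\prod_{c=0}^q(1+tz_c)^{-\kappa_c}. \tag{3}$$

It depends only on $i$ and the record. Substitute $x_u=z_{\chi(u)}$ for any $\chi$ with this record. The result is zero if $\chi(i)=0$, and it is $(1-z_c)\prod_{d\ne0,c}(1+tz_d)$ if $\chi(i)=c\ge1$. It therefore depends only on the color of $i$, and its sum over $i$ is $\Gamma(1,t)$.

For $r<q$, the coefficient of $t^r$ in (3) is a linear combination of terms $x^Uz^\rho$ with $U\subseteq Y$ and $0\le\rho\le m\mathbf1$. Multiply it by $z^\sigma$. To obtain a multilinear polynomial in $x$ alone, we replace each $z^{\sigma+\rho}$ by $x^X$, where $X$ is a union of cells that has type $\sigma+\rho$ and is disjoint from $Y$. It remains to find suitable sets $X$.

Case (i). Let $j'\le j$ be maximal such that $[j']$ is a union of cells. The $c$-th coordinate of $\sigma+\rho-\tau([j']\setminus Y)$ is nonnegative and at most

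$$6\mu_c+6\mu_c+3m\le15\mu_c.$$

The set $W\setminus Y$ has at least $16\mu_c-1\ge15\mu_c$ players of color $c$. We obtain $X$ by adding some of them to $[j']\setminus Y$. Each $X\cup U$ agrees with $[j']$ outside $W\cup Y$, so it lies in $\mathcal F_1(\pi)$.

Case (ii). Put $\sigma'=a-\mathbf1-\sigma\ge0$. Then $\sigma'+\rho\le\tau(W)-\mathbf1$, so the construction for $\sigma'$ can use sets $X\subseteq W\setminus Y$. For each $G\in\mathcal G$, it gives polynomials $P_i$ whose substitutions sum to $z^{\sigma'}G(z)$.

Now replace every $x^S$ by $x^{N\setminus S}$. These complements agree with $N$ outside $W\cup Y$, so they lie in $\mathcal F_1(\pi)$. The replacement turns $Q_c(z)$ into $z^aQ_c(1/z)$, and the sum into $z^\sigma\cdot z^{\mathbf1}G(1/z)$. The operation $G\mapsto z^{\mathbf1}G(1/z)$ sends $\Gamma(s,t)$ to $-\Gamma(t,s)$. Hence it maps $\mathcal G$ onto itself. ∎

**Claim 3.** *The polynomial $z^a-1$ is distributable.*

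**Proof of Claim 3.** Choose a lattice path $\tau_0=0,\tau_1,\dots,\tau_T=a-q\mathbf1$ in which each step raises one coordinate by one. Let it pass through all $\tau([j])$ with $j\le n'$, and then through $\tau([n'])+m\mathbf1$. This is possible because $\tau(W)\ge16m\mathbf1$. By Claim 2, every element of $z^{\tau_j}\mathcal G\mathcal P_{q-1}$ is distributable, for every $j$.

We start from $z^a=z^{\tau_T}z^{q\mathbf1}\in z^{\tau_T}\mathcal P_q$. By Lemma 4(a), any element of $z^{\tau_j}\mathcal P_q$ differs from an element of $z^{\tau_j}\mathcal P_{q-1}$ by a distributable member of $I(a)$. For $j\ge1$, we also have $z^{\tau_j}\mathcal P_{q-1}\subseteq z^{\tau_{j-1}}\mathcal P_q$.

Descending along the path gives $H\in\mathcal P_{q-1}$ such that $z^a-H$ is distributable and lies in $I(a)$. By Lemma 4(c), $H-1\in I(a)$. By Lemma 4(b), $H-1\in\mathcal G\mathcal P_{q-1}$, so it is distributable as well. ∎

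This completes the proof of Lemma 1. ∎

### C. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** We use the standard way of moving a token along a partly occupied path; see [4].

**Claim 4.** *Let $T$ be within Hamming distance one of $\mathcal F_2(\pi)$. If $i,j\notin T$ lie in the same component, then $v(T\cup i)=v(T\cup j)$.*

**Proof of Claim 4.** Take a simple path $i=u_0,\dots,u_r=j$. By cutting it at its vertices outside $T$, we may assume that all interior vertices lie in $T$. The coalitions $(T\cup\{i,j\})\setminus u_s$, for $0\le s\le r$, all lie in $\mathcal F^+$. Consecutive ones differ by exchanging the two ends of an edge, so they have equal worth. ∎

Consequently, two members of $\mathcal F_2(\pi)$ have equal worth if they differ by exchanging two players of the same nonzero color.

The same holds for two members $T$ and $T\cup i$ with $i\in N_0\setminus T$. Let $u$ be an apparently null player in the component of $i$. If $u\notin T$, then $v(T)=v(T\cup u)=v(T\cup i)$. If $u\in T$, then $v(T\cup i)=v((T\setminus u)\cup i)=v(T)$.

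Now let $S,S'\in\mathcal F_1(\pi)$ have the same type. Outside a set $U$ consisting of $W$ and at most two blocks, they agree with initial segments $[j]$ and $[j']$. Assume $j\le j'$. Starting from $S$, insert the players of $([j']\setminus[j])\setminus U$ in order, as follows.

A player of color zero is simply added. Suppose instead that the next player has color $c\ne0$. The current coalition has the same type as $S'$ and lacks this member of $S'$. It therefore contains a player of color $c$ outside $S'$. That player lies in $U$, and we exchange the two.

Afterwards, the current coalition differs from $S'$ only inside $U$. Exchanges within colors, and additions or deletions of players of color zero, remove these differences. All intermediate coalitions lie in $\mathcal F_2(\pi)$, so $v(S)=v(S')$. Thus worth is a function of type on $\mathcal F_1(\pi)$. Extend this function arbitrarily to the other types. ∎

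**Proof of Theorem 1.** If $N_0=N$, Lemma 2 shows that $v$ is constant on the boundary coalitions, so Step 1 applies. Hence $q\ge1$ in the other steps, and the rule is well defined.

The vector $b(v)$ vanishes on null players and agrees on symmetric players. It is efficient when $R(v)=0$. Thus Step 1 respects the basic axioms, and it ensures pairwise interaction splitting.

In Steps 2–4, the output is efficient, zero on $N_0$ and constant on each class. For Step 4, this follows from Lemmas 1 and 2. Every null player lies in $N_0$, and symmetric players are adjacent. The basic axioms follow.

The rule depends only on the worths in $\mathcal F^+$, and

$$|\mathcal F^+|\le n^2\cdot(n+1)\cdot n^2\cdot2^{34\ell}\cdot(n+1)^4\le(n+1)^9\,2^{34m^2}.$$

Step 1 uses one linear map. Steps 2 and 3 use at most $2\sum_{s<n/m}\binom ns\le2(em)^{n/m}$ maps, and Step 4 uses at most $|\mathcal L|$. ∎

### D. Proof of Lemma 3

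Write $y=y_*$ and $\delta=k^2+2k$. Let $e_i$ and $f_i$, for $1\le i\le k$, be the elementary symmetric polynomials in the variables of weight $\alpha$ and of weight $\beta$, respectively. Set $E=1+\sum_ie_it^i$ and $F=1+\sum_if_it^i$. Then (2) becomes

$$\sum_{r=1}^{2k+1}\varepsilon_rt^{r-1}=\gamma yEF+(1+ty)(\alpha E'F+\beta EF'). \tag{4}$$

We first work in $\mathbb F_p[y,e_1,\dots,e_k,f_1,\dots,f_k]$, graded by $\deg y=1$ and $\deg e_i=\deg f_i=i$. Here $\varepsilon_r$ has degree $r$. Put

$$J_0=(\varepsilon_1,\dots,\varepsilon_{2k}),\qquad J=J_0+(\varepsilon_{2k+1}),\qquad \mathfrak p=\Bigl(e_i-\tbinom kiy^i,\ f_i:1\le i\le k\Bigr).$$

**Claim 5.** *The sequence $y,\varepsilon_1,\dots,\varepsilon_{2k}$ is regular in any order. The socle of the quotient by it lies in degree $k^2$.*

**Proof of Claim 5.** At a common zero over the algebraic closure, (4) gives $\alpha E'F+\beta EF'=0$. Suppose that $E,F$ have degrees $i,j$, not both zero. With $e_0=f_0=1$, the coefficient of $t^{i+j-1}$ is $(i\alpha+j\beta)e_if_j\ne0$. So the origin is the only common zero. Now (F2) and (F4) apply, and the socle degree is $\sum_{r=1}^{2k}r-2\sum_{i=1}^ki=k^2$. ∎

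**Claim 6.** *The point $\xi$ given by $y=1$, $E=(1+t)^k$, $F=1$ is a zero of $J$. Moreover, $y^s\mathfrak p\subseteq J$ for some $s$.*

**Proof of Claim 6.** At $\xi$, expression (4) equals $(\gamma+k\alpha)(1+t)^k=0$. In general, when $y=1$ the equations say that

$$\frac{\gamma}{1+t}+\alpha\frac{E'}E+\beta\frac{F'}F=0. \tag{5}$$

Let $\zeta\ne0$ lie in the algebraic closure, and let $1+\zeta t$ have multiplicities $i$ in $E$ and $j$ in $F$. The residue at $-1/\zeta$ must vanish. If $\zeta\ne1$, this gives $i\alpha+j\beta=0$, so $i=j=0$. If $\zeta=1$, it gives $(i-k)\alpha+j\beta=0$, so $i=k$ and $j=0$. Hence $\xi$ is the only solution.

A tangent vector to the solution scheme at $\xi$ is a pair of polynomials $\dot E,\dot F$ of degree at most $k$ without constant terms. Linearizing (5) shows that the power series $\alpha\dot E/(1+t)^k+\beta\dot F$ has derivative zero. It has no constant term, so it is divisible by $t^p$. Therefore $\alpha\dot E+\beta(1+t)^k\dot F$, a polynomial of degree at most $2k<p$, is zero. If $\dot F\ne0$, its second term has degree greater than $k$, which is impossible. Thus $\dot F=\dot E=0$.

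It follows that, after setting $y=1$, the ideal $J$ is exactly the maximal ideal of $\xi$. Homogenizing gives the second assertion. ∎

The next step is a socle argument of the kind used for Cayley–Bacharach theorems [3].

**Claim 7.** *If $H$ is homogeneous of degree less than $k^2$ and $H\varepsilon_{2k+1}\in J_0$, then $H\in J_0$.*

**Proof of Claim 7.** Take a counterexample of least degree. Since $JH\subseteq J_0$, Claim 6 gives $y^s\mathfrak pH\subseteq J_0$. By Claim 5, $y$ is not a zero divisor modulo $J_0$. Hence $\mathfrak pH\subseteq J_0$.

The image of $H$ modulo $J_0+(y)$ is therefore annihilated by all variables. Its degree is below $k^2$, so it is zero by Claim 5. Write $H\equiv yH'\pmod{J_0}$ with $H'$ homogeneous. Cancelling $y$ shows that $H'$ is a counterexample of smaller degree. ∎

Now suppose that $y^\delta\in I(a)$ over $\mathbb R$. Membership in a fixed degree is a rational linear system, so it also holds over $\mathbb Q$. Average the multipliers over permutations within the two groups of $k$ variables, and clear powers of $p$ from the denominators. We obtain

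$$p^\nu y^\delta=\sum_{r=1}^{2k+1}H_r\varepsilon_r,\qquad H_r\in\mathbb Z_{(p)}[y,e,f]\text{ homogeneous of degree }\delta-r. \tag{6}$$

Here $\mathbb Z_{(p)}$ is the ring of rationals with denominator prime to $p$. Choose (6) with $\nu\ge0$ minimal. Reducing modulo $p$ and evaluating at $\xi$ shows that $\nu\ge1$.

Modulo $p$, the $H_r$ thus form a syzygy, and $\deg H_{2k+1}=k^2-1$. By Claim 7, $H_{2k+1}\in J_0$ modulo $p$. Trivial syzygies lift to $\mathbb Z_{(p)}$, so by subtracting them in (6) we can make $H_{2k+1}$ divisible by $p$.

The other multipliers then reduce to a syzygy of the regular sequence $\varepsilon_1,\dots,\varepsilon_{2k}$. By (F3), further trivial syzygies make all of them divisible by $p$. Dividing (6) by $p$ contradicts the minimality of $\nu$. ∎

### E. Proofs of Theorem 2 and Corollaries 1 and 2

**Proof of Theorem 2.** We first choose the class sizes. By Bertrand's postulate, there is a prime $p$ with $k(2k+3)<p\le2k(2k+3)$. Since $n\ge64k^2$, the number $\lambda_0=n/(24k(2k+3))$ is at least one, and $p\le n/12$.

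Let $\lambda=\lfloor\lambda_0\rfloor$, decreased by one if it is divisible by $p$. Then $\lambda_0/2\le\lambda\le\lambda_0$. Set

$$\alpha=(k+1)\lambda,\qquad \beta=(k+2)\lambda,$$

and choose an integer $\gamma\in[n/2,n/2+p)$ with $\gamma\equiv-k\alpha\pmod p$. For $|i|,|j|\le k$ not both zero, the integer $(k+1)i+(k+2)j$ is nonzero and smaller than $p$ in absolute value. So the hypotheses of Lemma 3 hold.

Consider colorings with $3k$ classes of size $\alpha$, $3k$ classes of size $\beta$, one class $N_*$ of size $\gamma$, and all remaining players in $N_0$. Call the first $6k$ colors *small*. They occupy at most $n/8$ players, so $a_0\ge n/4$. Our choices give

$$\alpha\ge\max\Bigl\{k+1,\frac n{100k}\Bigr\},\qquad \min\{a_0,\gamma\}\ge10k\beta.$$

Suppose, for a contradiction, that $K=K(\psi)\le k^\alpha$.

**Claim 8.** *Every such coloring $\chi$ is served by a piece of $\psi$.*

**Proof of Claim 8.** For each piece $L$, consider the games $v\in V_\chi$ for which $L(v)$ is efficient, zero on $N_0$ and constant on classes. They form a subspace. By the axioms, these $K$ subspaces cover $V_\chi\cap\mathbb V$.

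The set $V_\chi\setminus\mathbb V$ is also a subspace. It is proper, since it omits the game $S\mapsto|S\setminus N_0|$. A real vector space is not a finite union of proper subspaces, so one of the first $K$ subspaces is $V_\chi$. ∎

Fix one such piece $L_\chi$ for each coloring, and let $Q_c$ be the polynomials in (1). The next claim says that a piece which distinguishes two classes reveals their members.

**Claim 9.** *Set any collection of the variables $z_e$, with $e\notin\{c,d\}$, equal to one. Suppose that $z_c-z_d$ does not divide the resulting polynomial $Q_c-Q_d$. Then the unordered pair $\{N_c,N_d\}$ is determined by $L_\chi$, the union $N_c\cup N_d$, and the variable or constant substituted for each player outside this union.*

**Proof of Claim 9.** Identify $z_c$ with $z_d$. The stated data determine the resulting specialization of every $P_i$. For $i\in N_c\cup N_d$, these specializations take two distinct values, one on $N_c$ and the other on $N_d$. ∎

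**Claim 10.** *There is a coloring with the following three properties.*

*(i) Every $S\in\mathcal F(\psi)$ that is disjoint from $N_*$ has size less than $k^2+2k$.*

*(ii) For every small $c$ and every $d\in\{0,*\}$, the polynomial $z_c-z_d$ divides $Q_c-Q_d$.*

*(iii) There is a set $D$ of $k$ small colors of each size such that, after setting $z_e=1$ for all small $e\notin D$, the polynomial $z_c-z_d$ divides $Q_c-Q_d$ for all distinct $c,d\in D$.*

**Proof of Claim 10.** Choose the coloring uniformly among those with the prescribed class sizes. We show that each property fails with probability less than $1/4$.

(i) A coalition $S$ avoids $N_*$ with probability at most $2^{-|S|}$. Boundary coalitions cannot violate the property. The failure probability is therefore at most $2^{k^2}\cdot2^{-k^2-2k}<1/4$.

(ii) Fix $c,d$ and all classes other than $N_c,N_d$. There are

$$\binom{a_c+a_d}{a_c}\ge(10k)^\alpha$$

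ways to complete the coloring. By Claim 9, at most $2K$ of them violate the condition for $c,d$. Summing over the $12k$ pairs bounds the failure probability by $24k\cdot10^{-\alpha}<1/4$.

(iii) Run the following procedure for at most $k$ rounds. In round $t$, let $D_t$ consist of the first $k$ small colors of each size that have not been discarded. If $D_t$ satisfies (iii), stop. Otherwise discard both colors of the first violating pair in $D_t$. At most $2k-2$ colors are discarded before any round, so $D_t$ exists.

If (iii) fails, the procedure produces a list of $k$ disjoint pairs. There are at most $(18k^2)^k$ such lists, and the list determines all the sets $D_t$.

Fix a list and a piece $L$. Fix also the union of the two classes in each listed pair, and every unlisted class. At least $\binom{2\alpha}{\alpha}^k$ colorings are consistent with these sets. We show that at most $2^k$ of them have $L_\chi=L$ and produce this list.

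Recover the pairs in reverse order. When we reach pair $t$, the later pairs are already known. Both colors of each earlier pair lie outside $D_t$, so all their players receive the constant one in the substitution of round $t$. Claim 9 therefore determines pair $t$ up to interchanging its two classes. This gives the bound $2^k$.

Using $K\le k^\alpha\le2^{k\alpha}$ and $\binom{2\alpha}{\alpha}\ge4^\alpha/(2\alpha+1)$, the failure probability is at most

$$K\left(\frac{36k^2}{\binom{2\alpha}{\alpha}}\right)^k\le\left(\frac{36k^2(2\alpha+1)}{2^\alpha}\right)^k<\frac14 .$$

The last inequality holds because $\alpha\ge k+1$ and $k\ge20$, which make the final parenthesis smaller than $0.3$. ∎

Take $\chi$ and $D$ from Claim 10. In (1), set $z_e=1$ for every small $e\notin D$, and set $z_*=0$. By (ii), the polynomials $Q_e$ for these $e$ become zero. Hence

$$\sum_{c\in D\cup\{*\}}a_cQ_c=-1.$$

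Only coalitions disjoint from $N_*$ contribute after the substitution. By (i), each remaining $Q_c$ has degree less than $\delta=k^2+2k$.

Use the variables $y_c=1-z_c$ for $c\in D$. By (ii) and (iii), for distinct $c,d\in D$,

$$y_c\mid Q_c,\qquad (y_c-1)\mid (Q_c-Q_*),\qquad (y_c-y_d)\mid (Q_c-Q_d).$$

Introduce a new variable $y_*$ and put $\widehat Q_c=y_*^\delta\,Q_c(y/y_*)$. Each $\widehat Q_c$ is a polynomial divisible by $y_*$, because $\deg Q_c<\delta$. Thus the polynomials $\widehat Q_c$, for $c\in D\cup\{*\}$, satisfy all the hypotheses of Lemma 5. That lemma gives

$$-y_*^\delta=\sum_{c\in D\cup\{*\}}a_c\widehat Q_c\in I\bigl((a_c)_{c\in D\cup\{*\}}\bigr),$$

contrary to Lemma 3. Therefore $K(\psi)>k^\alpha\ge k^{n/(100k)}$. ∎

**Proof of Corollary 1.** Restricting a rule to $\mathbb V$ increases neither $K$ nor $M$. For the lower bound, apply Theorem 2 with $k=\lceil\sqrt{\log M}\,\rceil$.

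For the upper bound, apply Theorem 1 with $m=\lfloor\sqrt{(\log M)/700}\rfloor$. For large $n$, we have $(n+1)^9\le M^{0.95}$ and $2^{34m^2}\le M^{0.05}$. Also $m\le n^{1/3}$, so $\log K(\psi^m)=O((n/m)\log m)$. ∎

**Proof of Corollary 2.** For the first sentence, use Theorem 2 with $k=\lceil n^{1/3}\rceil$ and Theorem 1 with $m=\lfloor n^{1/3}\rfloor$. For the second, use Theorem 2 with $k=\lfloor\sqrt n/8\rfloor$. In that case $k^{n/(100k)}>2^{\sqrt n}$ for large $n$. ∎

### F. Proof of Proposition 1

For nonempty $A\subseteq N$, let $G_A$ be the space of games in which every player outside $A$ is null. We may assume that $K=K(\psi)$ is finite.

**Claim 11.** *For each nonempty $A$ there is a piece $L^A$ which, on $G_A$, is efficient, vanishes outside $A$, and treats symmetric players of $A$ equally.*

**Proof of Claim 11.** Choose games $w_1,\dots,w_d\in G_A$ that include a basis of $G_A$ and, for each pair $i,j\in A$, a basis of the subspace in which $i,j$ are symmetric. Let $v_0(S)=|S\cap A|$, and consider the grid

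$$v_0+\eta\sum_{r=1}^dt_rw_r,\qquad t\in\{1,\dots,dK+1\}^d.$$

For small $\eta>0$, every game in the grid has boundary-active set $A$. Label each $t$ by a piece that agrees with $\psi$ at the corresponding game.

On any axis-parallel line, at most $K$ points have a label that occurs only once on that line. The fraction of points with this property in some direction is at most $dK/(dK+1)<1$. So some point shares its label $L^A$ with another point in each of the $d$ directions.

For each $r$, it follows that $L^A(w_r)$ is a difference quotient of $\psi$ in direction $w_r$, between two games in $G_A$ with boundary-active set $A$. The axioms give the asserted properties for each $w_r$. Linearity gives them on $G_A$. ∎

Suppose that $L^A=L^{A'}=L$ with $A\ne A'$ and $A\cap A'\neq\emptyset$. Without loss of generality, there is a player $j\in A\setminus A'$. For $T\subseteq A\cap A'$, let $u_T(S)$ be one if $T\subseteq S$ and zero otherwise.

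Since $u_T\in G_{A'}$, we have $L_j(u_T)=0$. Since $u_T\in G_A$, Claim 11 shows that $L(u_T)$ vanishes outside $T$ and divides the surplus equally within $T$. These games span $G_{A\cap A'}$, so $L$ equals SHAP on that space.

For each $T\subseteq A\cap A'$, the indicator game of the condition $S\cap A\cap A'=T$ has a nonzero Shapley value. Hence $\mathcal F(\psi)$ contains a coalition satisfying this condition. Thus

$$2^{|A\cap A'|}\le2^{n/7}+2n+2,$$

and $|A\cap A'|\le n/7+1$ for large $n$.

Three sets of size greater than $10n/21+1$ cannot have all pairwise intersections this small, since their union would have more than $n$ elements. So each piece is assigned to at most two such sets. All but $o(2^n)$ subsets of $N$ have this size, which proves the lower bound.

For the construction, put $\Delta_j(v)=v(\{1,\dots,j\})-v(\{1,\dots,j-1\})$ and

$$B(v)=\mathcal A(v)\cup\{j:\Delta_j(v)\ne0\}.$$

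Give $b_i(v)+R(v)/|B(v)|$ to each $i\in B(v)$, and zero to the other players. This rule depends on at most $3n-1$ coalitions.

It is efficient because $b_i(v)=0$ outside $B(v)$. Null players lie outside $B(v)$. The difference between the payoffs of two boundary-active players is $b_i(v)-b_j(v)$, which gives restricted differential marginality. When $R(v)=0$, the rule returns $b(v)$, which gives pairwise interaction splitting.

Finally, for each of the $2^{n-1}$ unordered pairs $\{B,N\setminus B\}$, define the linear map

$$L_i(v)=b_i(v)+\frac1{|Y_i|}\sum_{j\in Y_i}\bigl(\Delta_j(v)-b_j(v)\bigr),$$

where $Y_i$ is the member of the pair that contains $i$. Outside $B(v)$, both $\Delta_j(v)$ and $b_j(v)$ vanish, and $\sum_j\Delta_j(v)=v(N)-v(\emptyset)$. Hence the map for $B=B(v)$ agrees with the rule at $v$. ∎
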